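# Neural Hybrid Equations Driven by Jump Times: Optimal Error Growth and Horizon-Free Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— A neural hybrid equation flows and jumps whenever the hybrid system it approximates does. This paper determines how much accuracy can be gained from this synchronization. For systems with a smooth transversal guard and a return map that collapses no continuum, we prove that the smallest achievable amplification of errors per jump is $\max\{1,\rho\}$, where $\rho$ is the growth rate of the variations that leave the jump times unchanged. When $\rho<1$, a single neural hybrid equation approximates all solutions from a compact set for all time, with no additional states and even if the nominal system is chaotic. We show that $\rho=0$ for almost every small perturbation of the jump map. For ReLU networks with $N$ neurons, we obtain a squared error of order $1/N$ with a constant independent of the horizon.**

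## I. Introduction

Neural hybrid equations were introduced by Ochoa and Sanfelice [1], following the hybrid recurrent networks of [2]. They replace the flow and jump maps of a hybrid system by neural networks, and they take their jump times from the nominal system. The error bound of [1] grows exponentially with the horizon, so the approximation theorems of [1] are confined to compact time domains. Guarantees on unbounded horizons typically require stable dynamics, such as incremental stability [3] or a Morse–Smale structure [4], or a measured output that is fed to a network with extra states [5].

In [1], synchronization serves to prevent mismatched jumps. However, it also carries information, since at each jump the nominal state is known to lie on the guard. We ask how slowly the error can grow when the networks are chosen to exploit this fact.

That event times can reveal a state is well known. Sauer [7] extended delay reconstruction [6] to interspike intervals, and chaotic maps can be tracked from a scalar output with gains computed along the orbit [8]. Baumann and Leine [9] built observers for linear impacting systems from impact times alone, and observers with known jump times are developed in [10], [11]. These designs do not answer our question. A neural hybrid equation has no input channel, no counter, and no state in which to keep a gain. The appropriate gain depends on the past of the solution, which cannot be recovered from the present state when the return map is not injective.

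This paper makes four contributions: 1) we construct neural hybrid equations whose error grows by any prescribed factor $\mu\ge1$ per jump, provided that $\mu$ exceeds an intrinsic number $\rho$; 2) we prove a matching lower bound for all neural hybrid equations; 3) we show that $\rho=0$ generically; 4) we derive ReLU rates that hold uniformly for all time. The main device is to store a counter and a gain index in a small, deliberate error of the neural state.

## II. Preliminaries

### A. Notation

We use $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|z|_S$ for the distance from $z$ to a set $S$. Primes denote derivatives with respect to the state. A *continuum* is a nonempty compact connected set. A continuous map is *light* on a compact set if it is not constant on any continuum in that set with more than one point. Every continuous map with countable fibers is light.

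Hybrid time domains and solutions are as in [12]. The set of maximal solutions to $\mathcal H$ from $K$ is $\mathcal S_{\mathcal H}(K)$.

### B. Neural Networks

The depth of a network is its number of hidden layers. An activation function is *admissible* if it is Lipschitz, nonaffine, and continuously differentiable with nonzero derivative at some point.

**Proposition 2.1** (Narrow Networks [13, Thm. 3.2])**.** *For each admissible activation and each compact $\Omega\subset\mathbb R^n$, the networks of width $2n+2$ and arbitrary depth are dense in $C(\Omega;\mathbb R^n)$.*

**Proposition 2.2** (Shallow ReLU Networks [14, Prop. 2.2], [15, Cor. 2.4])**.** *On any ball, a function $u:\mathbb R^n\to\mathbb R$ is approximated by ReLU networks of depth one with $N$ neurons with uniform error $O(N^{-\sigma})$, where*

*(a) $\sigma=1/2$ if $u\in W^{k,2}_{\rm loc}$ with $k>1+n/2$;*

*(b) $\sigma=k/n$ if $u\in C^k$ with $1\le k<(n+3)/2$;*

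*(c) $\sigma=1/2+3/(2n)$ if $u\in C^k$ with $k>(n+3)/2$.*

The result in [14] is stated for functions with a finite first Fourier moment. In case (a), a smooth cutoff of $u$ has this property by the Cauchy–Schwarz inequality.

## III. Approximation Using Jump Times

Let $\mathcal H=(C,f,D,g)$ be a hybrid system in $\mathbb R^n$, $n\ge2$. Its solutions flow by $\dot x=f(x)$ in $C$ and jump by $x^+=g(x)$ from $D$. As in [1], a *neural hybrid equation* is a system

$$\mathcal H_a:\quad \dot\eta=\hat f(\eta)\ \text{ when }\mathcal H\text{ flows},\qquad \eta^+=\hat g(\eta)\ \text{ when }\mathcal H\text{ jumps},$$

where $\eta\in\mathbb R^n$ and $\hat f,\hat g$ are networks with Lipschitz activations. To measure how errors are amplified, we allow $\mathcal H_a$ to be evaluated with finite precision.

**Definition 3.1** ($\delta$-Solution)**.** *Let $\phi$ be a solution to $\mathcal H$. A hybrid arc $\psi$ on $\operatorname{dom}\phi$ is a $\delta$-solution to $\mathcal H_a$ along $\phi$ if $|\psi(0,0)-\phi(0,0)|\le\delta$ and*

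$$|\dot\psi-\hat f(\psi)|\le\delta(1+|\hat f(\psi)|),\qquad |\psi^+-\hat g(\psi)|\le\delta$$

*hold almost everywhere during flows and at all jumps, respectively.*

The exact solution to $\mathcal H_a$ from $\phi(0,0)$, which is the one studied in [1], is a $\delta$-solution for every $\delta>0$.

### A. Silent Variations

**Assumption 3.2** (Return Map)**.** *The maps $f,g:\mathbb R^n\to\mathbb R^n$ are $C^1$, and $f$ is Lipschitz with constant $L_f$ and flow $\Phi$. There exist a $C^1$ function $h:\mathbb R^n\to\mathbb R$, nonempty compact sets $X\subset K$, and a continuous function $T:X\to[0,\bar T]$ such that*

*(i) $X\subset D$, and $h=0$ and $h'\ne0$ on $X$;*

*(ii) $P(x):=\Phi_{T(x)}(g(x))\in X$ for all $x\in X$;*

*(iii) each $\phi\in\mathcal S_{\mathcal H}(K)$ has infinitely many jump times $t_1\le t_2\le\cdots$, with $t_1\le\bar T$, and for all $j\ge0$,*

$$x_j:=\phi(t_{j+1},j)\in X,\qquad t_{j+2}-t_{j+1}=T(x_j).$$

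We call $\{h=0\}$ the guard, $T$ the flight time, and $P$ the return map. Note that $x_{j+1}=P(x_j)$ and that Zeno solutions are allowed. We set $X_\infty:=\bigcap_jP^j(X)$ and, for $x\in X$,

$$B(x):=\Phi'_{T(x)}(g(x)),\qquad A(x):=B(x)g'(x),\qquad \nu(x):=\frac{h'(x)^\top}{|h'(x)|^2}.$$

**Definition 3.3** (Silent Growth Rate)**.** *A silent variation of length $m$ from $x\in X$ is a sequence $v_0,\dots,v_m\in\mathbb R^n$ with*

$$h'(P^ix)v_i=0,\qquad v_{i+1}=A(P^ix)v_i\qquad(0\le i<m).$$

*Let $s_m$ be the maximum of $|v_m|$ over all $x\in X$ and all such sequences with $|v_0|\le1$. The silent growth rate is $\rho:=\lim_{m\to\infty}s_m^{1/m}$.*

Since $s_{m+l}\le s_ms_l$, the limit exists and equals $\inf_ms_m^{1/m}$. A silent variation is tangent to the guard at the nominal jump times, so to first order it does not alter them; see (6) below.

### B. Gains and Labels

Fix $\mu\ge1$ with $\mu>\rho$, and let

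$$G(x):=\mu^{-1}A(x)\big(I-\nu(x)h'(x)\big).$$

Note that $G(x)\nu(x)=0$. The first lemma is a dead-beat observer construction.

**Lemma 3.4** (Finitely Many Gains)**.** *Under Assumption 3.2, there exist $M,\bar k\ge1$, $r>0$, and vectors $\ell^k_i\in\mathbb R^n$, $1\le k\le\bar k$, $0\le i<M$, with the following property. For each $Z\subset X$ of diameter less than $r$, there is $k$ such that, for all $x\in Z$,*

$$\Big|\big(G(P^{M-1}x)+\ell^k_{M-1}h'(P^{M-1}x)\big)\cdots\big(G(x)+\ell^k_0h'(x)\big)\Big|<\tfrac12.\tag{1}$$

*Proof.* Choose $M$ with $s_M<\mu^M/2$, and fix $x\in X$. Write $G^{(i)}:=G(P^{i-1}x)\cdots G(x)$, with $G^{(0)}=I$. Let $O_i$ be the orthogonal projector onto

$$V_i:=\{v:\ h'(P^lx)G^{(l)}v=0\text{ for all }l<i\}.$$

For $v\in V_M$, the vectors $\mu^iG^{(i)}v$ form a silent variation. Hence $|G^{(M)}O_M|<1/2$.

If $h'(P^ix)G^{(i)}O_iv=0$, then $O_iv\in V_{i+1}$, and so $O_{i+1}v=O_{i+1}O_iv=O_iv$. Thus $G^{(i+1)}(O_{i+1}-O_i)$ vanishes on the kernel of the functional $h'(P^ix)G^{(i)}O_i$. It therefore equals $\ell_ih'(P^ix)G^{(i)}O_i$ for some vector $\ell_i$, which gives

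$$\big(G(P^ix)+\ell_ih'(P^ix)\big)G^{(i)}O_i=G^{(i+1)}O_{i+1}.$$

Since $O_0=I$, the product in (1) with these gains equals $G^{(M)}O_M$. The same gains satisfy (1) in a neighborhood of $x$. Take a finite subcover of $X$ and let $r$ be a Lebesgue number. ∎

A continuous map cannot in general select the integer $k$ at every point. The next lemma confines the ambiguity to a few blocks of $M$ jumps, and it makes these blocks recognizable from the future of the orbit. The shifted grids in the proof are borrowed from the superposition theorems of Kolmogorov and Ostrand [16].

**Lemma 3.5** (Continuous Labels)**.** *Suppose also that $P$ is light on $X_\infty$. Given an integer $Q\ge1$, let $L:=QM$. There exist $j_0\ge1$ and continuous functions $\alpha_q:\mathbb R^n\to[0,1]$ and $k_q:X\to[1,\bar k]$, $0\le q<Q$, such that*

*(a) for each $z\in\mathbb R^n$, $\alpha_q(z)=1$ for all but at most $n$ values of $q$;*

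*(b) if $x\in P^{j_0}(X)$ and $\alpha_q(P^{L-qM}x)>0$, then $k=k_q(x)$ is an integer for which (1) holds at $x$.*

*Proof.* Let $F_q:=P^{L-qM}$. Since $P(X_\infty)\subset X_\infty$ and compositions of light maps are light, $F_q$ is light on $X_\infty$.

We claim that there exist $j_0\ge1$ and $\gamma>0$ such that, for every $q$ and every closed cube $Y$ of side at most $\gamma$, all components of $P^{j_0}(X)\cap F_q^{-1}(Y)$ have diameter less than $r$. Otherwise, for some $q$ and along a sequence $j\to\infty$, there are continua $Z_j\subset P^j(X)$ with $\operatorname{diam}Z_j\ge r$ and $\operatorname{diam}F_q(Z_j)\to0$. A Hausdorff limit of a subsequence is a continuum in $X_\infty$ of diameter at least $r$ on which $F_q$ is constant. This contradiction proves the claim.

In a compact metric space, each component is the intersection of the clopen sets that contain it. Hence each set $P^{j_0}(X)\cap F_q^{-1}(Y)$ is a finite disjoint union of compact sets of diameter less than $r$.

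Let $\mathcal G_q$ be the set of points with some coordinate in $\gamma(\mathbb Z+q/Q)$, and define

$$\alpha_q(z):=\min\big\{1,\max\{0,\ 6Q|z|_{\mathcal G_q}/\gamma-1\}\big\}.$$

If $\alpha_q(z)<1$, then some coordinate of $z$ is within $\gamma/(3Q)$ of $\gamma(\mathbb Z+q/Q)$. Each coordinate has this property for at most one $q$, which proves (a).

The set $\{z:|z|_{\mathcal G_q}\ge\gamma/(6Q)\}$ contains $\{\alpha_q>0\}$ and is a locally finite union of disjoint closed cubes of side less than $\gamma$. Its preimage under $F_q$ in $P^{j_0}(X)$ is therefore a finite disjoint union of compact sets of diameter less than $r$. On each of these sets, let $k_q$ be the integer given by Lemma 3.4. Extending $k_q$ by Tietze's theorem proves (b). ∎

### C. A Jump Map That Stores Its Own Gain

Just before a jump, $h(x)=0$, so $h(\eta)$ measures one component of the error $\eta-x$. We steer $\eta$ so that $h(\eta)$ also contains an intentional offset. Read at three successive scales, this one number gives a jump counter, the label $k$, and the measurement.

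**Proposition 3.6** (Tube Bound With Growth Factor $\mu$)**.** *Suppose that Assumption 3.2 holds and that $P$ is light on $X_\infty$. Let $\mu\ge1$ and $\mu>\rho$. There exists $c_0\ge1$ such that, for all $\delta>0$ and $J\in\mathbb N\cup\{\infty\}$ with $c_0\delta\mu^J\le1$, there is a continuous map $\tilde g:\mathbb R^n\to\mathbb R^n$ with the following property. If $\phi\in\mathcal S_{\mathcal H}(K)$ and a hybrid arc $\psi$ on $\operatorname{dom}\phi$ satisfies*

$$|\psi(0,0)-\phi(0,0)|\le\delta,\qquad|\dot\psi-f(\psi)|\le\delta,\qquad|\psi^+-\tilde g(\psi)|\le\delta\tag{2}$$

*up to a hybrid time $(t,j)$ with $j\le J$, then $|\phi(t,j)-\psi(t,j)|\le c_0\delta\mu^j$.*

*When $\mu=1$, one can take $J=\infty$ and $\tilde g(\eta)=g(\eta)+\delta\,\Gamma(\eta,h(\eta)/\delta)$, where $\Gamma$ is continuous and independent of $\delta$.*

*Proof. Step 1: a stable linear system.* Let $\Lambda\ge1$ bound $|G(x)+a\ell^k_ih'(x)|$ over all $x\in X$, $a\in[0,1]$, $k$, and $i$. Choose $Q>n$ with $\Lambda^{nM}2^{n-Q}\le1/2$, and apply Lemma 3.5. Write each $j\ge j_0$ as

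$$j=j_0+pL+qM+i,\qquad p\ge0,\quad0\le q<Q,\quad0\le i<M.$$

Indices with the same $p$ form a *period*, and indices with the same $(p,q)$ form a *window*. Define $a_j(x):=\alpha_q(P^{L-qM-i}x)$ for $j\ge j_0$, and $a_j:=0$ for $j<j_0$.

Along an orbit $(x_j)$ of $P$, the number $a_j(x_j)=\alpha_q(x_{j_0+(p+1)L})$ is constant on each window. If it is zero, let $G_j:=G(x_j)$. Otherwise, let

$$G_j:=G(x_j)+a_j(x_j)\,\ell^k_i\,h'(x_j),\qquad k:=k_q(x_{j-i}).$$

By Lemma 3.5, the product of the $G_j$ over a window has norm at most $1/2$ for all but at most $n$ windows of each period. Hence their product over a period has norm at most $1/2$.

Set $w:=1+(1+\bar T)e^{L_f\bar T}$. By variation of constants, there is $R\ge1$, independent of the orbit, such that every finite sequence with

$$|\zeta_0|\le w,\qquad|\zeta_{j+1}-G_j\zeta_j|\le w\tag{3}$$

satisfies $|\zeta_j|\le R$ and $|h'(x_j)\zeta_j|\le R$ at all of its indices.

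*Step 2: the jump map.* Let $S:=3R(\bar k+1)$, $b_0:=0$, and $I_0:=[-2R,2R]$. For $j\ge1$, let $I_j:=[b_j,b_j+S]$, where $b_j$ is chosen as follows.

- If $\mu=1$, let $b_j:=2Sj$ for $1\le j<j_0+L$, and $b_{j+L}:=b_j$ for $j\ge j_0$. The intervals $I_j$, $j<j_0+L$, are then disjoint.
- If $\mu>1$, let $b_j:=b$, where $b>2R$ and $b+S<\mu b$. The intervals $\mu^jI_j$, $j\ge0$, are then disjoint.

Choose continuous functions $\chi:\mathbb R\to[1,\bar k]$ and $\omega_i:\mathbb R\to\mathbb R^n$ such that, for $k=1,\dots,\bar k$,

$$\chi(u)=k,\qquad\omega_i(u)=(u-3Rk)\,\ell^k_i\qquad\text{whenever }|u-3Rk|\le R.$$

For $(x,y)\in X\times\mathbb R$, let $\kappa^+_j(x,y):=k_{\bar q}(Px)$ if $j+1$ is the first index of a window $(\bar p,\bar q)$. Otherwise, let $\kappa^+_j(x,y):=\chi(y-b_j)$. Define

$$U_j(x,y):=-\mu^{-1}A(x)\nu(x)\,y+a_j(x)\,\omega_i(y-b_j)+\big(b_{j+1}+3R\kappa_j^+(x,y)\big)\nu(Px),$$

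where the middle term is zero for $j<j_0$. The three terms remove the normal component of the error, apply the gain, and write the next offset.

Let $\Gamma_j$ be a continuous extension of $\mu B(x)^{-1}U_j(x,y)$ to $\mathbb R^n\times\mathbb R$. Since $U_{j+L}=U_j$ for $j\ge j_0$, we may take $\Gamma_{j+L}=\Gamma_j$ for such $j$. With $\delta_j:=\delta\mu^j$, we require

$$\tilde g(\eta)=g(\eta)+\delta_j\Gamma_j\big(\eta,h(\eta)/\delta_j\big)\quad\text{whenever }h(\eta)\in\delta_jI_j,\ j<J.\tag{4}$$

If $\mu>1$, then $J$ is finite. In both cases, (4) prescribes $\tilde g$ on finitely many disjoint closed sets, so a continuous $\tilde g$ exists. If $\mu=1$, the stated form is obtained from any continuous $\Gamma$ that equals $\Gamma_j$ on $\mathbb R^n\times I_j$ for each $j$.

*Step 3: the error.* Let $\eta_j:=\psi(t_{j+1},j)$, and set

$$\xi_j:=(\eta_j-x_j)/\delta_j,\qquad y_j:=h'(x_j)\xi_j,\qquad\kappa_{j+1}:=\kappa_j^+(x_j,y_j).$$

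The intended offsets are $\beta_0:=0$ and $\beta_j:=b_j+3R\kappa_j$ for $j\ge1$. We show by induction that $\zeta_j:=\xi_j-\beta_j\nu(x_j)$ satisfies (3) for as long as (2) holds. By Grönwall's inequality, $|\zeta_0|\le w$ and

$$\big|\eta_{j+1}-\Phi_{T(x_j)}(\tilde g(\eta_j))\big|\le(w-1)\delta.\tag{5}$$

Suppose that $\zeta_0,\dots,\zeta_j$ satisfy (3), with $j<J$. By Step 1, $\xi_j$ is bounded by a constant independent of $j$, $\delta$, and $\phi$. Moreover, $y_j=\beta_j+h'(x_j)\zeta_j$ lies in $I_j$, at distance at least $R$ from its endpoints.

Below, $o(1)$ denotes terms that tend to zero with $\delta_j$. They do so uniformly in $j$, $\phi$, and $\psi$, because $X$ is compact and there are finitely many distinct maps $\Gamma_j$. Since $h(\eta_j)/\delta_j=y_j+o(1)$, formula (4) applies when $\delta_j$ is small, and

$$\Phi_{T(x_j)}(\tilde g(\eta_j))=x_{j+1}+\delta_{j+1}\big[\mu^{-1}A(x_j)\xi_j+U_j(x_j,y_j)+o(1)\big].$$

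We now evaluate the bracket. First,

$$\mu^{-1}A(x_j)\big(\xi_j-\nu(x_j)y_j\big)=G(x_j)\xi_j=G(x_j)\zeta_j.$$

Next, suppose that $a_j(x_j)>0$. Then $\kappa_{j-i}=k_q(x_{j-i})$ is an integer $k$. For $j-i\le l\le j$, the equality $\kappa_l=k$ implies $|y_l-b_l-3Rk|=|h'(x_l)\zeta_l|\le R$, and hence $\chi(y_l-b_l)=k$. The label is therefore copied correctly throughout the window, and $\omega_i(y_j-b_j)=\ell_i^kh'(x_j)\zeta_j$. If instead $a_j(x_j)=0$, the gain term vanishes whatever the label is. In both cases, the bracket equals

$$G_j\zeta_j+\beta_{j+1}\nu(x_{j+1})+o(1).$$

Together with (5), this gives $|\zeta_{j+1}-G_j\zeta_j|\le w-1+o(1)$. Since $\delta_j\le1/c_0$, the right side is at most $w$ if $c_0$ is large. This completes the induction.

Finally, (4) shows that $|\tilde g(\eta_j)-g(x_j)|$ is at most a constant times $\delta_j$. Grönwall's inequality extends this bound to the flow interval that follows, and it also covers the initial flow interval. Enlarging $c_0$ finishes the proof. ∎

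**Theorem 3.7** (Approximation With Growth Factor $\mu$)**.** *Suppose that Assumption 3.2 holds and that $P$ is light on $X_\infty$. For each $\mu\ge1$ with $\mu>\rho$, there exists $c>0$ with the following property. For all admissible activations, and all $\delta>0$ and $J\in\mathbb N\cup\{\infty\}$ with $c\delta\mu^J\le1$, there is a neural hybrid equation of width $2n+2$ such that every $\delta$-solution $\psi$ along every $\phi\in\mathcal S_{\mathcal H}(K)$ satisfies*

$$|\phi(t,j)-\psi(t,j)|\le c\,\delta\mu^j\qquad\forall(t,j)\in\operatorname{dom}\phi,\ j\le J.$$

*In particular, if $\rho<1$, then for each $\varepsilon>0$ a single neural hybrid equation approximates every $\phi\in\mathcal S_{\mathcal H}(K)$ within $\varepsilon$ on all of $\operatorname{dom}\phi$.*

*Proof.* Let $\Omega$ be a closed ball that contains all points within distance one of the ranges of the solutions from $K$. Set $c_1:=3+\max_\Omega|f|$ and $c:=2c_0c_1$. Take $\tilde g$ from Proposition 3.6 with $c_1\delta$ in place of $\delta$. By Proposition 2.1, choose $\hat f$ and $\hat g$ within $\delta$ of $f$ and $\tilde g$ on $\Omega$.

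During flows in $\Omega$ and at jumps from $\Omega$, a $\delta$-solution satisfies (2) with tolerance $c_1\delta$. Until it leaves $\Omega$, its error is therefore at most $c_0c_1\delta\mu^j\le1/2$. It follows that it cannot leave $\Omega$, by flowing or by jumping, while $j\le J$. For the last assertion, take $\mu=1$, $J=\infty$, and $\delta=\min\{1,\varepsilon\}/c$. ∎

When $\rho<1$, Theorem 3.7 gives the conclusion of [1, Thm. 3.10] on an infinite horizon, with the same state dimension, widths, and activations. Nearby solutions to $\mathcal H$ may separate exponentially.

## IV. Optimality and Genericity

Define the best achievable error over $J$ jumps by

$$E(\delta,J):=\inf_{\mathcal H_a}\ \sup|\phi(t,j)-\psi(t,j)|.$$

The infimum is over neural hybrid equations of all widths, depths, and Lipschitz activations. The supremum is over $\phi\in\mathcal S_{\mathcal H}(K)$, $\delta$-solutions $\psi$ along $\phi$, and $(t,j)\in\operatorname{dom}\phi$ with $j\le J$.

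Let $X^\circ$ be the interior of $X$ relative to the guard. A system satisfying Assumption 3.2 is *regular* if $T>0$ and $h'f\ne0$ on $X$, and $P(X)\subset X^\circ$. In that case, the implicit function theorem shows that $T$ and $P$ are $C^1$ on $X^\circ$. For $v$ tangent to the guard at $x$,

$$T'(x)v=-\frac{h'(Px)A(x)v}{h'(Px)f(Px)},\qquad P'(x)v=A(x)v+f(Px)\,T'(x)v.\tag{6}$$

**Theorem 4.1** (Optimal Error Growth)**.** *If $\mathcal H$ is regular, there exists $c>0$ such that $\liminf_{\delta\downarrow0}E(\delta,J)/\delta\ge c\rho^J$ for all $J\ge1$. If, in addition, $P$ is light on $X_\infty$, then*

$$\lim_{J\to\infty}\Big(\limsup_{\delta\downarrow0}\frac{E(\delta,J)}{\delta}\Big)^{1/J}=\max\{1,\rho\},$$

*and the same holds with $\liminf$ in place of $\limsup$.*

*Proof.* For the lower bound we may assume $\rho>0$. Let $a:=\max_X|A|$. There is a silent variation $v_0,\dots,v_{J+2}$ from some $z\in X$ with $|v_0|\le1$ and $|v_{J+2}|\ge\rho^{J+2}$. Put $x:=P(z)\in X^\circ$ and $v:=v_1/|v_1|$. By (6),

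$$(T\circ P^i)'(x)v=0\quad(0\le i<J),\qquad|(P^J)'(x)v|=\frac{|v_{J+1}|}{|v_1|}\ge\frac{\rho^{J+2}}{a^2}.$$

Choose $\bar x\in X^\circ$ with $|\bar x-x|=\delta$ and $\bar x=x+\delta v+o(\delta)$. Then $T(P^i\bar x)-T(P^ix)=o(\delta)$. Hence, for all small $\delta$,

$$\big|T(P^ix)/T(P^i\bar x)-1\big|\le\delta\qquad(0\le i<J).\tag{7}$$

Let $\phi$ and $\bar\phi$ be maximal solutions that start with a jump from $x$ and from $\bar x$. Given any $\mathcal H_a$, let $\psi$ be its exact solution along $\phi$ from $x$. Define $\bar\psi$ on $\operatorname{dom}\bar\phi$ by rescaling time linearly in $\psi$ on each of the flow intervals $1,\dots,J$, and by continuing as an exact solution afterwards. By (7), $\bar\psi$ is a $\delta$-solution along $\bar\phi$.

The arcs $\psi$ and $\bar\psi$ end the $J$-th flow interval at the same point, while $\phi$ and $\bar\phi$ end it at $P^Jx$ and $P^J\bar x$. Since $\bar x$ does not depend on $\mathcal H_a$,

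$$2E(\delta,J)\ge|P^Jx-P^J\bar x|\ge\delta\rho^{J+2}/a^2-o(\delta).$$

This proves the lower bound. Also, $E(\delta,J)\ge\delta$, because the initial state may be displaced by $\delta$. The limit formula follows from these two bounds and Theorem 3.7, by letting $\mu$ decrease to $\max\{1,\rho\}$. ∎

A model that does not receive the jump times cannot distinguish $x$ from any point at distance $\delta$, so its errors are amplified by the full derivative of $P^J$. Theorem 4.1 shows that synchronization removes all of this exponential growth except the silent part. We now show that typically no silent part remains. The proof is a dimension count in the manner of [6], and it does not require $P$ to be invertible.

**Theorem 4.2** (Generic Systems)**.** *Let $f,g,h$ be $C^2$, with $f$ Lipschitz, and let $C=\{h\ge0\}$ and $D=\{h=0\}$. Let $X\subset D$ be nonempty and compact, with $h'f<0$ on $X$. Let $W$ be the set of points in $\{h>0\}$ whose trajectories under $\Phi$ first meet $D$ in $X^\circ$. Suppose that $g(X)\subset W$, and let $K$ be compact with $X\subset K\subset X\cup W$.*

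*Then, for Lebesgue almost every sufficiently small polynomial map $p:\mathbb R^n\to\mathbb R^n$ of degree at most $4n$, the system $(C,f,D,g+p)$ is regular, has a light return map, and has $\rho=0$.*

*Proof.* Let $d:=n-1$. By transversality, $W$ is open, and the map $\Psi$ that assigns the first hitting point and hitting time is a $C^2$ diffeomorphism from $W$ onto an open subset of $X^\circ\times\mathbb R$. The hitting time tends to zero near $X$, so it is bounded on $K$.

Choose a neighborhood $U$ of $X$ in $D$ on which $h'\neq0$, and an open ball $\mathcal P$ of polynomials centered at zero, such that $(g+p)(U)\subset W$ for all $p\in\mathcal P$. Solutions cannot flow from $X$, since $h'f<0$ there. Thus each perturbed system is regular, with $(P_p,T_p)=\Psi\circ(g+p)$, and (6) holds on $X$.

Let $m\le2d$. Polynomials of degree at most $2m-1$ interpolate arbitrary values and first derivatives at $m$ distinct points. Hence, for distinct $z_1,\dots,z_m\in U$ and in local charts, the map

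$$(z_1,\dots,z_m,p)\mapsto\big(z_i,\ P_p(z_i),\ P_p'(z_i),\ T_p'(z_i)\big)_{i=1}^m$$

is a $C^1$ submersion. The preimage of a semialgebraic set of codimension greater than $md$ is a finite union of $C^1$ manifolds of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ therefore has measure zero. Using countably many charts, we conclude that for almost every $p$ there are no distinct points $z_1,\dots,z_m$ of any of the following three kinds. We drop the subscript $p$.

(a) Here $m=2d$, $P(z_i)=z_{i+1}$ for $i<m$, and there are nonzero vectors with $u_{i+1}=P'(z_i)u_i$ for $i<m$ and $T'(z_i)u_i=0$ for $i\le m$. The direction of $u_1$ has $d-1$ degrees of freedom, so the codimension is at least $(m-1)d+m-(d-1)=md+1$.

(b) Here $m<2d$, the points form a periodic orbit, and the $d$ covectors $T'(z_1)\big((P^m)'(z_1)\big)^l$, $0\le l<d$, are linearly dependent. Periodicity imposes $md$ conditions. The determinant of the covectors is a nonzero polynomial in the derivatives, so the codimension is at least $md+1$.

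(c) Here $m=d+1$, the points lie in one chart, one fixed coordinate takes prescribed distinct rational values at them, and $P(z_1)=\dots=P(z_m)$. The codimension is $(d+1)+d^2=md+1$.

Fix such a $p$. A continuum with more than one point contains such a continuum inside a chart, and some coordinate takes $d+1$ distinct rational values on it. By (c), $P$ is light.

Now consider a silent variation of length $2d^2+1$ along an orbit $(x_i)$. By (6), $T'(x_i)v_i=0$ and $v_{i+1}=P'(x_i)v_i$ for $i<2d^2$. If $x_0,\dots,x_{2d-1}$ are distinct, then (a) gives $v_{2d-1}=0$. Otherwise, $x_{2d-1}$ is periodic with minimal period $m<2d$. Since $2d-1+(d-1)m<2d^2$, all the covectors in (b), taken at $z_1=x_{2d-1}$, annihilate $v_{2d-1}$. So again $v_{2d-1}=0$. Hence $s_{2d^2+1}=0$ and $\rho=0$. ∎

## V. Horizon-Free Rates for ReLU Networks

For $\mu=1$, the correction in Proposition 3.6 is a rescaling of one fixed function. It therefore costs a fixed number of neurons, whatever the desired accuracy.

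**Theorem 5.1** (Uniform Rates for All Time)**.** *Suppose that Assumption 3.2 holds, $P$ is light on $X_\infty$, and $\rho<1$. Suppose that $h$ and all components of $f$ and $g$ satisfy the same case of Proposition 2.2, with exponent $\sigma$. Then there exists $c>0$ such that, for all large $N$, there is a ReLU neural hybrid equation with depths $(1,2)$ and at most $N$ neurons whose exact solution $\psi$ from $\phi(0,0)$ satisfies*

$$\sup_{\phi\in\mathcal S_{\mathcal H}(K)}\ \sup_{(t,j)\in\operatorname{dom}\phi}|\phi(t,j)-\psi(t,j)|\le cN^{-\sigma}.$$

*Proof.* Take $c_0$ and $\Gamma$ from Proposition 3.6 with $\mu=1$, and take $\Omega$ as in the proof of Theorem 3.7. Let $\bar y:=c_0\max_\Omega|h'|$. Fix a ReLU network $\hat\Gamma$ of depth one that is within $1/2$ of $\Gamma$ on $\Omega\times[-\bar y,\bar y]$, and let $L_\Gamma$ be its Lipschitz constant.

By Proposition 2.2, there are networks $f_N,g_N,h_N$ of depth one with $O(N)$ neurons that approximate $f,g,h$ on $\Omega$ within $\varepsilon_N:=c_2N^{-\sigma}$, for some $c_2>0$. Set

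$$\delta:=2(1+L_\Gamma)\varepsilon_N,\qquad\hat f:=f_N,\qquad\hat g(\eta):=g_N(\eta)+\delta\,\hat\Gamma\big(\eta,h_N(\eta)/\delta\big).$$

Since $u=\max\{0,u\}-\max\{0,-u\}$, a vector in $\mathbb R^n$ can be carried through a layer by $2n$ neurons. Thus $\hat g$ is a network of depth two with $O(N)$ neurons.

Let $N$ be so large that $c_0\delta\le1/2$. If $|\eta|_X\le c_0\delta$, then $|h(\eta)|/\delta\le\bar y$, and

$$|\hat g(\eta)-\tilde g(\eta)|\le\varepsilon_N+L_\Gamma\varepsilon_N+\delta/2=\delta.$$

Also, $|\hat f-f|\le\delta$ on $\Omega$. If (2) holds up to some hybrid time, Proposition 3.6 bounds the error there by $c_0\delta$. This keeps the flow inside $\Omega$ and ensures (2) at the next jump. By induction, the error is at most $c_0\delta$ on all of $\operatorname{dom}\phi$. Rescaling $N$ by a constant finishes the proof. ∎

The Hausdorff distance between the graphs of $\phi$ and $\psi$ is at most their uniform distance. In case (a), Theorem 5.1 therefore gives the $O(1/N)$ mean-square bound of [1, Thm. 4.2] with networks and a constant that do not depend on the horizon. The bound holds for every initial condition in $K$, and $g$ need not be bi-Lipschitz. In case (c), the squared error improves to $O(N^{-1-3/n})$.

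## VI. Examples

### A. The Bouncing Ball

For the bouncing ball of [1], $f(x)=(x_2,-\gamma)$ and $g(x)=(x_1,-\lambda x_2)$, with $\gamma>0$ and $0<\lambda<1$. Take $h(x)=x_1$ and $X=\{0\}\times[-V,0]$. Let $K$ be the union of $X$ and any compact subset of $\{x_1>0\}$, with $V$ large enough.

Then $T(x)=-2\lambda x_2/\gamma$, and $P(x)=(0,\lambda x_2)$ is injective. Since $A(x)(0,u)=-\lambda u\,(T(x),1)$, a nonzero silent variation of length at least two exists only from $x=0$. Hence $s_m=\lambda^m$ for $m\ge2$, and $\rho=\lambda$. Theorems 3.7 and 5.1 give approximations that are uniform over the infinitely many jumps before the Zeno time.

### B. A Chaotic System

Identify $\mathbb R^2$ with $\mathbb C$. For $|\epsilon|\le1$, let

$$f(x)=-x,\qquad g(x)=x^2e^{2+\epsilon\operatorname{Im}x},\qquad C=\{|x|\ge1\},\qquad D=X=K=\{|x|=1\}.$$

This system is regular. At $x=e^{\mathrm i\theta}$, the flight time is $2+\epsilon\sin\theta$, and the return map is the doubling map $\theta\mapsto2\theta$.

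If $\epsilon=0$, every tangent variation is silent, so $\rho=2$. By Theorem 4.1, no neural hybrid equation avoids doubling its errors at each jump. If $\epsilon\ne0$, a nonzero silent variation of length three would require $\cos\theta=\cos2\theta=0$, which is impossible. Then $\rho=0$, and all solutions can be approximated for all time.

For $\epsilon\neq0$, this cannot be achieved by a fixed, smooth, state-dependent gain. Indeed, let $\tilde g$ be any $C^1$ map that equals $g$ on $D$, and use $(f,\tilde g)$ as the approximator. Write its state before a jump as $e^{u+\mathrm i(\theta_j+\vartheta)}$. The linearized error obeys

$$\begin{pmatrix}\vartheta\\u\end{pmatrix}_{j+1}=\begin{pmatrix}2&a(\theta_j)\\ \epsilon\cos\theta_j&b(\theta_j)\end{pmatrix}\begin{pmatrix}\vartheta\\u\end{pmatrix}_j,$$

where only $a$ and $b$ depend on $\tilde g$.

Start with the row vector $(1,0)$ at index $J$, and multiply backwards while choosing the orbit. A row $(p,q)$ is mapped to a row with first entry $2p+q\epsilon\cos\theta_j$. The two preimages of $\theta_{j+1}$ have opposite cosines, so one of them makes this entry at least $2|p|$ in absolute value. Along the resulting orbit, an initial angular error is amplified by at least $2^J$, whatever $a$ and $b$ are. The offset in Proposition 3.6 avoids this by recording which preimage occurred.

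## VII. Conclusions

The jump times supplied to a neural hybrid equation reduce its optimal error growth per jump to $\max\{1,\rho\}$. For generic systems with a transversal guard, this gives approximation for all time, at the ReLU rates available for the data themselves.

The results require $C^1$ data and a continuous flight time, which excludes most systems with grazing. We do not know whether lightness of the return map can be dropped. The networks rely on the nominal jump times, so they track solutions and do not forecast them. Whether training can find such networks is not addressed here.
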